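\documentclass{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assinner}{Assumption}
\newenvironment{assumption}[1]
  {\renewcommand{\theassinner}{#1}\assinner}{\endassinner}

\newcommand{\md}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\mst}{m_{\mathrm{st}}}
\newcommand{\hp}{\widehat\pi}

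\title{Error bounds for Persistent Contrastive Divergence\\
that are uniform in the number of particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the noisy persistent contrastive divergence schemes of Valsecchi Oliva,
Akyildiz and Duncan, with $N$ particles, time-scale ratio $\varepsilon$ and step
size $\delta$. For a smooth, possibly multimodal likelihood with a unique
non-degenerate maximiser, we prove that the weak error between the invariant
measure of the scheme and the maximiser is at most $C(1/N+\delta/\varepsilon)$.
The constant is independent of $N$, $\varepsilon$ and $\delta$, and the
admissible range of $\varepsilon$ and $\delta/\varepsilon$ is independent of $N$.
There is no averaging term, so the method is consistent at a fixed time-scale
ratio. Both terms are sharp for the Euler--Maruyama scheme. The proof needs no
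convexity and no hypotheses on the averaged, joint or numerical semigroups. It
applies to a class of Runge--Kutta schemes containing S--ROCK, and also gives
uniform rates at degenerate maximisers.
\end{abstract}

\section{Introduction}

Many statistical models specify a density only up to its normalising constant.
An energy-based model (EBM) is a family of this kind,
\[
p_\theta(x)=Z_\theta^{-1}e^{-E(\theta,x)},\qquad
\theta\in\R^{d_\theta},\quad x\in\R^{d_x}.
\]
Computing its maximum likelihood estimator (MLE) $\theta_\star$ is difficult
because the likelihood gradient contains an expectation under $p_\theta$.
Contrastive divergence \cite{Hinton} estimates this expectation with short Markov
chains. Persistent contrastive divergence (PCD) \cite{Younes,Tieleman} keeps $N$
chains running while the parameter moves, so the chains always lag behind their
target.

Valsecchi Oliva, Akyildiz and Duncan \cite{VAD} model a noisy version of PCD as
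a slow--fast diffusion with time-scale ratio $\varepsilon$. They discretise it
with step $\delta$, by the Euler--Maruyama method or by the stabilised S--ROCK
method \cite{AC}. Suppose that the negative log-likelihood $V$ grows like
$|\theta-\theta_\star|^m$ near its minimiser. Their main result
\cite[Theorem~7.7]{VAD} states that the invariant measure $\hp$ of the scheme
satisfies, for smooth $\phi$,
\begin{equation}\label{eq:old}
\Big|\int\phi\,\md\hp-\phi(\theta_\star)\Big|
\le C_{\av}(N)\,\varepsilon+C(N,\varepsilon)\,\delta+CN^{-1/m}.
\end{equation}
It assumes that $E$ is strongly convex in $x$. It also takes as hypotheses the
decay of derivatives of the averaged and joint semigroups, moment bounds for the
joint process, and a Lyapunov condition for the scheme. The first two constants
in \eqref{eq:old} are not controlled in $N$, so the bound gives convergence when
$\delta\to0$, then $\varepsilon\to0$, then $N\to\infty$. Indeed, $C_{\av}(N)$
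contains a factor at least as large as the inverse spectral gap of the averaged
diffusion. This is exponentially large in $N$ once $V$ has a second well
\cite{HKS}.

The analysis in \cite{VAD} builds on uniform-in-time averaging \cite{CDGOS}. Xie
and Zhang \cite{XZ} have since established uniform-in-time averaging, and
convergence of invariant measures, under much weaker mixing conditions. Their
results concern a diffusion of fixed dimension, which here means fixed $N$.
Kassing and Miwa \cite{KM} let $\varepsilon$ decrease with time, and show for
strongly convex energies that the parameter asymptotically follows the gradient
flow. Zhang and Akyildiz \cite{ZA} obtain finite-particle bounds in continuous
time under a joint contractivity condition, which excludes multiple wells. Sharp
stationary biases are known for mean-field models \cite{Gast} and for stochastic
approximation with Markovian noise \cite{AG} when the limiting equation has a
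single attracting equilibrium. For multiple wells, Freidlin--Wentzell theory
\cite{FW} has been applied to stochastic gradient descent with conditionally
centred noise and finitely many critical components \cite{AIMM}. To our
knowledge, no bound that is uniform in $N$ is available for PCD with a
multimodal likelihood.

Our contributions are the following.
\begin{itemize}
\item For $m=2$ we replace the right-hand side of \eqref{eq:old} by
$C(1/N+\delta/\varepsilon)$, with $C$ independent of $N$, $\varepsilon$ and
$\delta$ (Theorem~\ref{thm:main}). The averaging term disappears and the order in
$N$ doubles. Neither remaining term can be improved for the Euler--Maruyama
scheme (Proposition~\ref{prop:sharp}). For general $m$ we obtain
$C(N^{-1/m}+(\delta/\varepsilon)^{1/(m-1)})$ in Wasserstein distance.
\item We remove strong convexity in $x$ and the four semigroup, moment and
Lyapunov hypotheses. The only condition that we add on the model is finite-order
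smoothness of $V$. It is automatic if $d_\theta\le5$ and $m\le5$, and it is not
needed if $V$ is a Morse function.
\item One proof covers a general class of explicit Runge--Kutta schemes,
including both schemes of \cite{VAD}, with a step-size restriction that is
independent of $N$.
\end{itemize}

Section~\ref{sec:background} defines the schemes, and Section~\ref{sec:main}
describes the result and its assumptions. Sections~\ref{sec:poisson} and
\ref{sec:averaged} treat the frozen and averaged dynamics.
Section~\ref{sec:error} shows that the scheme selects the deepest well of $V$.
Section~\ref{sec:numerical} analyses the error within that well and proves the
main theorem.

\section{Background and preliminary results}\label{sec:background}

Given data $y_1,\dots,y_M$, the MLE minimises
$V(\theta)=M^{-1}\sum_jE(\theta,y_j)+\log Z_\theta$. Write $d=d_\theta$ and
\[
b(\theta,x)=-\nabla_xE(\theta,x),\qquad
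\psi(\theta,x)=\nabla_\theta E(\theta,x)-\frac1M\sum_{j=1}^M\nabla_\theta E(\theta,y_j),
\]
so that $\int\psi(\theta,x)\,p_\theta(\md x)=-\nabla V(\theta)$. For a state
$s=(\theta,z)$ with $z=(x^1,\dots,x^N)$, let
$F(s)=N^{-1}\sum_i\psi(\theta,x^i)$. The multiscale system of \cite{VAD} is
\begin{equation}\label{eq:sde}
\md\theta_t=F(\theta_t,X^1_t,\dots,X^N_t)\,\md t+\sqrt{2/N}\,\md W_t,\qquad
\md X^i_t=\varepsilon^{-1}b(\theta_t,X^i_t)\,\md t+\sqrt{2/\varepsilon}\,\md W^i_t.
\end{equation}
Its averaged limit is
\begin{equation}\label{eq:av}
\md\theta^{\av}_t=-\nabla V(\theta^{\av}_t)\,\md t+\sqrt{2/N}\,\md W_t,
\end{equation}
which has invariant measure $\pi^{\av}_N\propto e^{-NV}$.

We denote the step size of the particles by
\[
h=\delta/\varepsilon,
\]
and always take $\varepsilon,h\in(0,1]$. Let $\xi^i_n$ be independent standard
Gaussian vectors, and set
\[
\mathsf f(s)=\big(\varepsilon F(s),b(\theta,x^1),\dots,b(\theta,x^N)\big),\qquad
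\zeta_n=\big(\sqrt{2\delta/N}\,\xi^0_n,\sqrt{2h}\,\xi^1_n,\dots,\sqrt{2h}\,\xi^N_n\big).
\]
We consider chains $S_n=(\theta_n,Z_n)$, $Z_n=(X^1_n,\dots,X^N_n)$, of the form
\begin{equation}\label{eq:scheme}
\sK_{n,l}=S_n+h\sum_{j<l}\alpha_{lj}\mathsf f(\sK_{n,j})+\sigma_l\zeta_n
\quad(0\le l<\mst),\qquad
S_{n+1}=S_n+h\sum_lw_l\mathsf f(\sK_{n,l})+\zeta_n.
\end{equation}
The stage count $\mst$ and the real coefficients $\alpha_{lj},\sigma_l,w_l$ are
fixed. We require only that $\sum_lw_l=1$.

\begin{example}
The Euler--Maruyama scheme has $\mst=1$ and $\sigma_0=0$. Unrolling the Chebyshev
recursion of the S--ROCK scheme in \cite{VAD} gives \eqref{eq:scheme} with
\[
\alpha_{l0}=\frac{l}{\mst^2},\qquad
\alpha_{lj}=\frac{2(l-j)}{\mst^2}\quad(j\ge1),\qquad w_j=\alpha_{\mst j}.
\]
Here $\sigma_{\mst-1}=1/2$, the other $\sigma_l$ vanish, and the weights sum to
one.
\end{example}

\subsection{Notation}

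The Euclidean norm is $|\cdot|$, and $\|\cdot\|_q$ is the $L^q$ norm of a random
variable. On states we use
\[
|z|_N^2=\frac1N\sum_i|x^i|^2,\qquad |s|_N^2=|\theta|^2+|z|_N^2.
\]
For test functions,
$\|\phi\|_{k;q}=\sum_{j\le k}\sup_\theta|\nabla^j\phi(\theta)|/(1+|\theta|^q)$.

Constants $c,C>0$ may depend on the model, the data and the coefficients of the
scheme. They never depend on $N$, $\varepsilon$ or $h$. Likewise, ``for small
$\varepsilon$ and $h$'' means that both lie below a positive threshold that is
\emph{independent of $N$}. A random variable is $O_*(a)$ if its $L^q$ norm is at
most $C_qa$ for every $q<\infty$, uniformly in any particle index.

Let $\cC^k$ be the class of functions of $(\theta,x)$ whose derivatives of order
at most $k$ are continuous and grow at most polynomially. Define $\cC^k_x$ in the
same way using only derivatives in $x$, and put $\cD=\cC^3\cap\cC^4_x$. A family
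$f_t$ is $O(a_t)$ in one of these classes if the relevant derivatives are bounded
by $Ca_t(1+|\theta|+|x|)^q$, with $C$ and $q$ independent of $t$. We write
$p_\theta(f)=\int f(\theta,x)\,p_\theta(\md x)$ and $\bar f=f-p_\theta(f)$.

The frozen dynamics of one particle is
\begin{equation}\label{eq:frozen}
\md Y_t=b(\theta,Y_t)\,\md t+\sqrt2\,\md B_t .
\end{equation}
Its generator $\cG=\langle b,\nabla_x\rangle+\Delta_x$ and semigroup $\cP_t$ act
on $x$, with $\theta$ held fixed.

\section{Main results}\label{sec:main}

The proof of \eqref{eq:old} compares $\hp$ with the invariant measure of
\eqref{eq:sde}, and the latter with $\pi^{\av}_N$. Both comparisons involve a
global relaxation time. We avoid relaxation times by splitting the problem in
two.

To decide which well carries the mass, it is enough to know transition
probabilities up to factors $e^{\pm\eta N}$, with $\eta$ small but fixed. This
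precision is available at fixed $\varepsilon$ and $h$. Within the selected well
we use identities that follow from stationarity. They show that the lag of the
particles effectively replaces $\nabla V$ by $(I+\varepsilon A)^{-1}\nabla V$,
for a matrix field $A$ built from the Poisson corrector. The two vector fields
have the same zeros, which explains why no term of order $\varepsilon$ remains.

\medskip\noindent\textbf{Informal main result.}
Under the assumptions below, for small $\varepsilon$ and $\delta/\varepsilon$ and
for every $N\ge1$, the scheme has a unique invariant measure $\hp$, and
\[
\Big(\int|\theta-\theta_\star|^m\,\md\hp\Big)^{1/m}
\le C\Big(N^{-1/m}+(\delta/\varepsilon)^{1/(m-1)}\Big).
\]
In the non-degenerate case $m=2$,
\[
\Big|\int\phi\,\md\hp-\phi(\theta_\star)\Big|
\le C_q\|\phi\|_{2;q}\Big(\frac1N+\frac\delta\varepsilon\Big).
\]
The formal statement is Theorem~\ref{thm:main}.

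\subsection{Assumptions}

\subsubsection{Regularity and dissipativity assumptions.}
The next three assumptions are in force throughout the paper.

\begin{assumption}{$(A_p)$}\label{ass:p}
The gradient $\nabla E$ is globally Lipschitz and belongs to $\cC^4$.
\end{assumption}

\begin{assumption}{$(A^z)$}\label{ass:z}
There are $\kappa>0$ and $\kappa'\ge0$ such that, for all $\theta,x,x'$,
\[
\langle\nabla_xE(\theta,x)-\nabla_xE(\theta,x'),x-x'\rangle\ge\kappa|x-x'|^2-\kappa'.
\]
\end{assumption}

\begin{assumption}{$(A^{\av})$}\label{ass:av}
There are $r,r'>0$ such that
$\langle\nabla V(\theta),\theta\rangle\ge r|\theta|^2-r'$ for all $\theta$.
\end{assumption}

Assumptions \ref{ass:p} and \ref{ass:av} are made in \cite{VAD}, and the frozen
stability condition there implies \ref{ass:z} with $\kappa'=0$. Allowing
$\kappa'>0$ admits multimodal $p_\theta$. By \ref{ass:p}, the maps $F$ and
$\mathsf f$ are $C$-Lipschitz for $|\cdot|_N$ and bounded by $C(1+|s|_N)$.

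\subsubsection{Assumptions on the objective.}
These are used only where stated.

\begin{assumption}{$(A_S)$}\label{ass:S}
Either $V\in C^{d}(\R^d)$, or $V$ has at most countably many critical points.
\end{assumption}

\begin{assumption}{$(A_\star)$}\label{ass:star}
The function $V$ has a unique global minimiser $\theta_\star$. For some integer
$m\ge2$, in a neighbourhood of $\theta_\star$ it is of class $C^m$ and satisfies
\begin{equation}\label{eq:growth}
c|\theta-\theta_\star|^m\le V(\theta)-V(\theta_\star)\le C|\theta-\theta_\star|^m.
\end{equation}
\end{assumption}

Uniqueness and \eqref{eq:growth} are also assumed in \cite{VAD}. The smoothness
requirements are additional. They are automatic if $\max(d,m)\le5$, because
$V\in C^5$ by Lemma~\ref{lem:frozen}. They hold for all $d$ and $m$ if $E$ is
smooth with polynomially growing derivatives. For such energies, no structure is
imposed on the critical set away from $\theta_\star$.

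\begin{example}[A multimodal model]\label{ex:cos}
Let $d_\theta=d_x=1$ and $a>0$, and take
\[
E(\theta,x)=\tfrac12x^2-\theta x+a\sin\theta\cos x .
\]
The data are $\pm y$, where $\cos y=e^{-1/2}$. Then
\[
b=-x+\theta+a\sin\theta\sin x,\qquad
\psi=-x+a\cos\theta\,(\cos x-e^{-1/2}).
\]
Assumption \ref{ass:p} is clear, and \ref{ass:z} holds with $\kappa=1/2$ and
$\kappa'=2a^2$. Since $p_\theta(b)=0$, the function $V'(\theta)-\theta$ is
bounded, which gives \ref{ass:av}. The data have the same means of $x$ and
$\cos x$ as $p_0=\mathcal N(0,1)$. Therefore
\[
V(\theta)-V(0)=\mathrm{KL}(p_0\,|\,p_\theta),\qquad
V''(0)=\operatorname{Var}_{p_0}(x-a\cos x)>0 .
\]
So \ref{ass:S} and \ref{ass:star} hold, with $\theta_\star=0$ and $m=2$. We have
$V(\pi)-V(0)=\pi^2/2$ for every $a$, while the corresponding differences at
$\pi/2$ and $3\pi/2$ tend to infinity with $a$. For large $a$, then, $V$ has a
second well and $E(\pi/2,\cdot)$ is not convex.
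\end{example}

\section{The Poisson equation}\label{sec:poisson}

All estimates in this section concern one particle, so $N$ does not appear. They
are of a standard type \cite{PV,CDGOS,VAD,XZ}, and we prove the versions that we
need. The rate $\lambda>0$ may decrease finitely many times.

\subsection{Frozen semigroup}

\begin{lemma}\label{lem:frozen}
Let $Y$ solve \eqref{eq:frozen} from $x$. For $q\ge2$,
\[
\E|Y_t|^q\le e^{-\kappa t}|x|^q+C_q(1+|\theta|^q),\qquad
p_\theta(|x|^q)\le C_q(1+|\theta|^q).
\]
If $f$ is $1$-Lipschitz in $x$, then
\begin{equation}\label{eq:W1}
|\cP_t\bar f(\theta,x)|\le Ce^{-\lambda t}(1+|\theta|+|x|).
\end{equation}
Moreover, $V\in C^5$ and $\nabla V$ is globally Lipschitz.
\end{lemma}

\begin{proof}
Taking $x'=0$ in \ref{ass:z} gives
\begin{equation}\label{eq:diss}
\langle b(\theta,x),x\rangle\le-\tfrac\kappa2|x|^2+C(1+|\theta|^2).
\end{equation}
The moment bounds follow from It\^o's formula. By \eqref{eq:diss}, $e^{-E}$ has
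Gaussian tails, locally uniformly in $\theta$. We may thus differentiate under
the integral, and $V\in C^5$.

We use the following result of Eberle \cite[Theorem~1 and Corollary~2]{Eberle}.
Suppose that $\langle b(x)-b(x'),x-x'\rangle\le-k(|x-x'|)|x-x'|^2$, where $k$ is
continuous and bounded below and $\liminf_{t\to\infty}k(t)>0$. Then the laws of
the diffusion started from $x$ and $x'$ are within $Ce^{-\lambda t}|x-x'|$ in
$1$-Wasserstein distance, with $C$ and $\lambda$ depending only on $k$. Here we
may take $k(t)=\max\{-\operatorname{Lip}(b),\kappa-\kappa'/t^2\}$ for all
$\theta$. Integrating $x'$ against $p_\theta$ gives \eqref{eq:W1}.

For independent $X,X'\sim p_\theta$, integration by parts and \ref{ass:z} give
$\kappa\E|X-X'|^2\le2d_x+\kappa'$. Hence
$\nabla^2V=\operatorname{Cov}_{p_\theta}(\psi)-p_\theta(\nabla_\theta\psi)$ is
bounded.
\end{proof}

\begin{lemma}[Derivative decay]\label{lem:decay}
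Let $0\le k\le4$.
\begin{enumerate}
\item[(a)] If $f\in\cC^k_x$, then $\cP_t\bar f=O(e^{-\lambda t})$ in $\cC^k_x$.
If also $k\le3$, then $\cP_t\bar f=O((1+t^{-1/2})e^{-\lambda t})$ in
$\cC^{k+1}_x$.
\item[(b)] If $f\in\cC^k$, then $\cP_t\bar f=O(e^{-\lambda t})$ in $\cC^k$.
\end{enumerate}
The bounds are uniform over families that are $O(1)$ in the given class.
\end{lemma}

\begin{proof}
The map $(\theta,x)\mapsto Y_t$ is $C^4$. On bounded time intervals, the
variational equations bound its first derivatives by a constant, and its higher
derivatives by a polynomial in $|\theta|+\sup_{u\le t}|Y_u|$. So $\cP_t$ preserves
$\cC^k$ and $\cC^k_x$, uniformly for bounded $t$. The Bismut--Elworthy--Li formula
\cite{EL} reads
\[
\nabla_x\cP_tf=\frac1{\sqrt2\,t}\,
\E\Big[f(\theta,Y_t)\int_0^t(\nabla_xY_u)^\top\md B_u\Big].
\]
Differentiating it $k\le3$ times in $x$ shows that, for $t\le1$, $\cP_t$ maps
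$\cC^k_x$ to $\cC^{k+1}_x$ at the cost of a factor $t^{-1/2}$. It also shows that
$\cP_1f$ is $C$-Lipschitz in $x$ when $|f|\le1$.

By \eqref{eq:W1}, the law of $Y_t$ is therefore within
$Ce^{-\lambda t}(1+|\theta|+|x|)$ of $p_\theta$ in total variation. The
Cauchy--Schwarz inequality and the moment bounds give
$\cP_t\bar f=O(e^{-\lambda t/2})$ in $\cC^0$ for $f\in\cC^0$. Writing
$\cP_t\bar f=(\cP_{1/4})^4\cP_{t-1}\bar f$ for $t\ge1$ completes the proof of (a).

For (b), note that $\partial_\theta^\nu p_\theta/p_\theta$ has polynomial growth
for $|\nu|\le4$, so $\bar f\in\cC^k$. Put $u_t=\cP_t\bar f$. We show by induction
on the multi-index $\nu$ that $\partial^\nu_\theta u_t=O(e^{-\lambda t})$ in
$\cC_x^{k-|\nu|}$. The case $\nu=0$ is (a). Differentiating the backward equation,
first for mollified $b$ and $f$ and then passing to the limit, gives
\[
\partial^\nu_\theta u_t=\cP_t\partial^\nu_\theta\bar f
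+\sum_{\nu'<\nu}\binom{\nu}{\nu'}\int_0^t\cP_{t-t'}
\big\langle\partial_\theta^{\nu-\nu'}b,\nabla_x\partial_\theta^{\nu'}u_{t'}\big\rangle\,\md t'.
\]
By the induction hypothesis, each inner product is $O(e^{-\lambda t'})$ in
$\cC_x^{k-|\nu|}$. Subtracting $p_\theta$-means and applying (a) shows that
$\partial^\nu_\theta u_t-p_\theta(\partial^\nu_\theta u_t)$ decays exponentially
in that class. Differentiating $p_\theta(u_t)=0$ gives
\[
p_\theta(\partial^\nu_\theta u_t)=-\sum_{\nu'<\nu}\binom{\nu}{\nu'}
\int\partial_\theta^{\nu'}u_t\;\partial_\theta^{\nu-\nu'}p_\theta\,\md x ,
\]
which also decays exponentially.
\end{proof}

\subsection{Poisson corrector}

\begin{proposition}\label{prop:Phi}
The function $\Phi=-\int_0^\infty\cP_t\bar\psi\,\md t$ satisfies
$\cG\Phi=\bar\psi$ and $p_\theta(\Phi)=0$. Both $\Phi$ and its Jacobian
$\nabla_\theta\Phi$ belong to $\cD$. The matrix field
$A(\theta)=p_\theta(\nabla_\theta\Phi)$ is of class $C^3$.
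\end{proposition}

\begin{proof}
Lemma~\ref{lem:decay}(b) gives $\Phi\in\cC^4$. The two identities follow from the
backward equation and the invariance of $p_\theta$. Let $\partial$ be a partial
derivative in $\theta$. The function
$g=\cG\partial\Phi=\partial\bar\psi-\langle\partial b,\nabla_x\Phi\rangle$ is
centred and lies in $\cC^3$. Thus
$\partial\Phi-p_\theta(\partial\Phi)=-\int_0^\infty\cP_tg\,\md t$ lies in
$\cC^4_x$, by Lemma~\ref{lem:decay}(a). The last claim follows from
$\nabla_\theta\Phi\in\cC^3$.
\end{proof}

\section{Averaged setting}\label{sec:averaged}

We need only finite-time information about \eqref{eq:av}. Its action functional is
\begin{equation}\label{eq:action}
I_T(\gamma)=\frac14\int_0^T|\dot\gamma+\nabla V(\gamma)|^2\,\md t
=\frac14\int_0^T\big(|\dot\gamma|^2+|\nabla V(\gamma)|^2\big)\md t
+\frac{V(\gamma_T)-V(\gamma_0)}2 .
\end{equation}
Fix $T,K,\beta,\eta>0$. For all large $N$, and uniformly over initial points
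$\theta$, levels $K'\in[0,K]$ and paths $\gamma$ with $\gamma_0=\theta$ and
$I_T(\gamma)\le K$,
\begin{align}
\Prob_\theta\big(\operatorname{dist}(\theta^{\av},\gamma)<\beta\big)
&\ge e^{-N(I_T(\gamma)+\eta)},\label{eq:LD1}\\
\Prob_\theta\big(\operatorname{dist}(\theta^{\av},
\{\gamma':\gamma'_0=\theta,\ I_T(\gamma')\le K'\})\ge\beta\big)
&\le e^{-N(K'-\eta)}.\label{eq:LD2}
\end{align}
Distances are in the supremum norm on $[0,T]$. These are the Freidlin--Wentzell
estimates \cite[\S3.2 and \S4.1]{FW}. They are uniform in $\theta$ because the
solution of \eqref{eq:av} is a Lipschitz function of the noise, with a constant
independent of $\theta$.

Define the Agmon pseudo-distance and the associated cost by
\[
\rho(a,a')=\inf_\gamma\int|\nabla V(\gamma)|\,|\dot\gamma|\,\md t,\qquad
Q(a,a')=\frac{\rho(a,a')+V(a')-V(a)}2 .
\]
The infimum is over absolutely continuous paths from $a$ to $a'$. The function
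$\rho$ is symmetric and continuous, and $|V(a)-V(a')|\le\rho(a,a')$. Hence $Q$ is
non-negative and $1$-Lipschitz for $\rho$ in each variable, and
\begin{equation}\label{eq:rev}
V(a)+Q(a,a')=V(a')+Q(a',a).
\end{equation}

\begin{lemma}\label{lem:action}
(a) For $t\le T$ we have
$I_T(\gamma)\ge Q(\gamma_0,\gamma_t)\ge V(\gamma_t)-V(\gamma_0)$.

(b) Let $U$ be bounded, let $a$ be a critical point of $V$, and let $\eta>0$.
There is $n_0$ such that from every $\theta\in U$ there is a path that equals $a$
from time $n_0$ onwards and has action at most $Q(\theta,a)+\eta$.
\end{lemma}

\begin{proof}
Part (a) follows from $I_T\ge I_t$, \eqref{eq:action} and the
arithmetic--geometric mean inequality. For (b), take a nearly optimal path for
$\rho(\theta,a)$ and traverse it at speed $|\nabla V|+\eta'$. The integral in the
last expression of \eqref{eq:action} is then at most
$2\int(|\nabla V|+\eta')|\dot\gamma|\,\md t$. So the action is at most
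$Q(\theta,a)+\eta/2$ for small $\eta'$. Do this for each point of a fine finite
net of $U$, and join the other points to the net by unit-speed segments. Resting
at $a$ costs nothing.
\end{proof}

Our error terms will accumulate over the critical set of $V$, so we need this set
to be small for $\rho$. We use the vanishing lemma of A.~P.~Morse \cite{Morse},
following the way in which Fathi, Figalli and Rifford \cite{FFR} use it for the
Mather quotient. Its classical proof is included for convenience.

\begin{lemma}[Morse]\label{lem:morse}
Let $n,k\ge0$ and $B\subset\R^n$. There are countably many Lipschitz maps $\iota$
from compact cubes of dimension at most $n$ into $\R^n$, and subsets $B_\iota$ of
these cubes, with the following properties. First, $B=\bigcup_\iota\iota(B_\iota)$.
Second, for each $\iota$ and each $f\in C^k(\R^n)$ vanishing on $B$,
\[
\sup\{|f(\iota(x))|:\operatorname{dist}(x,B_\iota)\le t\}=o(t^k)\qquad(t\to0).
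\]
\end{lemma}

\begin{proof}
We use induction on $n+k$. If $n=0$ or $k=0$, take identity maps on unit cubes.
Otherwise, let $B'$ consist of the points of $B$ at which some admissible $f$ has
non-zero gradient. By the implicit function theorem, $B'$ is covered by countably
many graphs $g(\R^{n-1})$ with $g\in C^k$. Apply the case $(n-1,k)$ to each
$g^{-1}(B)$, and compose with $g$. On $B\setminus B'$, the partial derivatives of
every admissible $f$ vanish. Apply the case $(n,k-1)$ to this set, and integrate
$\nabla f$ along the image of a segment from $B_\iota$ to $x$.
\end{proof}

\begin{lemma}\label{lem:cover}
Suppose that \ref{ass:S} holds, and let $\eta>0$. The critical set of $V$ is
covered by finitely many disjoint bounded open sets whose $\rho$-diameters sum to
at most $\eta$.
\end{lemma}

\begin{proof}
We first find a countable cover whose $\rho$-diameters sum to at most $\eta/2$.
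This is immediate for a countable critical set. If $V\in C^d$, apply
Lemma~\ref{lem:morse} to the critical set, with $k=d-1$ and $f=\partial_jV$. For a
given $\iota$, divide its cube into $O(t^{-d})$ cubes of diameter at most $t$. The
image of each one that meets $B_\iota$ has $\rho$-diameter $o(t^d)$, uniformly.
The sum of these diameters is thus arbitrarily small. Make it at most
$\eta2^{-j-1}$ for the $j$th map.

Now enlarge the sets to open $\rho$-neighbourhoods, keeping the total at most
$\eta$. The critical set is compact by \ref{ass:av}. We can therefore intersect
with a large open ball and pass to a finite subcover. Finally, merge overlapping
sets, which does not increase the sum of the diameters.
\end{proof}

\section{Averaging error bound}\label{sec:error}

We compare the scheme directly with \eqref{eq:av}, on the scale of exponentially
small probabilities. We couple the two by taking
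$\sqrt\delta\,\xi^0_n=W_{(n+1)\delta}-W_{n\delta}$. We repeatedly use Gaussian
concentration: if $G$ is an $L$-Lipschitz function of a standard Gaussian vector,
then $\E e^{t(G-\E G)}\le e^{t^2L^2/2}$ for all real $t$.

\subsection{Stability and finite-time averaging}

Following Khasminskii \cite{Khas}, we group the steps into blocks. For a block of
$\ell$ steps, let $\Delta=\ell\delta$ and write
\[
\theta_\ell=\theta_0+\Delta D+\sqrt{2/N}\,W_\Delta,\qquad
D=\frac1\ell\sum_{n<\ell}\sum_lw_lF(\sK_{n,l}).
\]

\begin{lemma}[One block]\label{lem:block}
There is a constant $C_0$ with the following property. For each $\eta\in(0,1]$
there are $\tau,\Lambda\ge1$ such that, for small $\varepsilon$ and $h$, for
$\ell=\lceil\tau/h\rceil$, and for every initial state $s=(\theta,z)$:
\begin{enumerate}
\item[(a)] $D$ and $|Z_\ell|_N$ are $\Lambda N^{-1/2}$-Lipschitz functions of
$\xi=(\xi^i_n)_{i,\,n<\ell}$;
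\item[(b)] $|\E_sD+\nabla V(\theta)|\le\eta(1+|\theta|+|z|_N)$ and
$\E_s|Z_\ell|_N\le\frac12|z|_N+C_0(1+|\theta|)$.
\end{enumerate}
\end{lemma}

Since $\Delta\le2\tau\varepsilon$, we can afterwards make $\Delta$ as small as we
wish, without changing $\tau$ or $\Lambda$.

\begin{proof}
Fix $\tau\ge1$, so that $\tau\le\ell h\le2\tau$. By induction on $l$, each
$\sK_{n,l}$ is a $C$-Lipschitz function of $(S_n,\zeta_n)$, and
\begin{equation}\label{eq:stage}
|\sK_{n,l}-S_n|_N\le Ch(1+|S_n|_N)+C|\zeta_n|_N .
\end{equation}
Two runs from $s$, with noises $\xi$ and $\xi'$, therefore satisfy
\[
|S_{n+1}-S'_{n+1}|_N\le(1+Ch)\big(|S_n-S'_n|_N+|\zeta_n-\zeta'_n|_N\big).
\]
Also $\sum_{n<\ell}|\zeta_n-\zeta'_n|_N\le\sqrt{2\ell h/N}\,|\xi-\xi'|$. So all
states and stages are $C_\tau N^{-1/2}$-Lipschitz in $\xi$, which proves (a).

For (b), let $Y^i$ solve \eqref{eq:frozen} from $x^i$, with
$B^i_{(n+1)h}-B^i_{nh}=\sqrt h\,\xi^i_n$. Put $Y=(Y^1,\dots,Y^N)$ and
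$\widetilde S_t=(\theta,Y_t)$. In this paragraph, random states are measured by
$(\E|\cdot|_N^2)^{1/2}$. Gronwall's lemma bounds $S_n$ and $\widetilde S_t$ by
$C_\tau(1+|s|_N)$ throughout the block. It follows that $\theta_n-\theta$,
$\sK_{n,l}-S_n$ and $\widetilde S_t-\widetilde S_{nh}$, for $nh\le t\le(n+1)h$,
are all bounded by
\[
\mathcal E=C_\tau(\sqrt\varepsilon+\sqrt h)(1+|s|_N).
\]
The noise cancels in $Z_n-Y_{nh}$. A second application of Gronwall's lemma thus
bounds $S_n-\widetilde S_{nh}$ and $\sK_{n,l}-\widetilde S_{nh}$ by $\mathcal E$,
after enlarging $C_\tau$. By Lemma~\ref{lem:frozen},
\begin{align*}
|\E_sD+\nabla V(\theta)|
&\le\frac C\ell\sum_{n<\ell}e^{-\lambda nh}(1+|s|_N)+C\mathcal E
\le\frac C\tau(1+|s|_N)+C\mathcal E,\\
\E_s|Z_\ell|_N&\le e^{-\kappa\tau/2}|z|_N+C(1+|\theta|)+\mathcal E,
\end{align*}
where $C$ does not depend on $\tau$. Choose $\tau$ large, and then $\varepsilon$
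and $h$ small.
\end{proof}

\begin{proposition}[Stability]\label{prop:stab}
For small $\varepsilon$ and $h$, the chain \eqref{eq:scheme} has a unique
invariant probability measure $\hp$, and converges to it in total variation from
every initial state. Moreover,
\begin{equation}\label{eq:tail}
\hp(|s|_N>C+t)\le e^{-cNt^2}\quad(t\ge0),\qquad
\max_i\int|x^i|^q\,\md\hp\le C_q\quad(q\ge2).
\end{equation}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:block} with $\eta=\min\{1,r/(8+32C_0)\}$. Take $\varepsilon$
so small that $\Delta\Lambda^2\le1$. Put
\[
\langle\theta\rangle=(1+|\theta|^2)^{1/2},\qquad
H(s)=\langle\theta\rangle+4\eta\Delta|z|_N .
\]
For small $\Delta$, \ref{ass:av} and the linear growth of $\nabla V$ give
$\langle\theta-\Delta\nabla V(\theta)\rangle\le(1-r\Delta/2)\langle\theta\rangle+C\Delta$.
The gradient and Hessian of $\langle\cdot\rangle$ have norm at most one, and
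$\E_s|\theta_\ell-\E_s\theta_\ell|^2\le C\Delta$ by Lemma~\ref{lem:block}(a).
Hence Lemma~\ref{lem:block}(b) yields
\begin{equation}\label{eq:drift}
\E_sH(S_\ell)\le\Big(1-\frac{r\Delta}2+(2+8C_0)\eta\Delta\Big)\langle\theta\rangle
+3\eta\Delta|z|_N+C\Delta\le\Big(1-\frac{r\Delta}4\Big)H(s)+C\Delta,
\end{equation}
provided that $r\Delta\le1$.

For fixed $S_0$, the map $\zeta_0\mapsto S_1$ differs from a translation by a
$C^1$ map with Lipschitz constant $Ch$. For small $h$ it is a diffeomorphism. The
transition density is then positive and jointly continuous, so compact sets are
small. By \eqref{eq:drift} and the Foster--Lyapunov criterion
\cite[Theorem~15.0.1]{MT}, the block chain $(S_{k\ell})_k$ converges in total
variation to a unique invariant measure $\hp$. By uniqueness, $\hp$ is invariant
for $(S_n)$, and the full chain converges too.

The variable $H(S_\ell)$ is $C\sqrt{\Delta/N}$-Lipschitz in $\xi$. So, for $t\ge0$,
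\[
\E_se^{tH(S_\ell)}\le\exp\big(t(1-r\Delta/4)H(s)+C\Delta(t+t^2/N)\big).
\]
Iterating and passing to the limit gives
$\int e^{tH}\md\hp\le e^{C(t+t^2/N)}$. In particular,
$\mathcal Z(t)=\int e^{t|z|_N}\md\hp$ is finite. Invariance,
Lemma~\ref{lem:block} and the Cauchy--Schwarz inequality give
\[
\mathcal Z(t)\le e^{t^2\Lambda^2/(2N)}\mathcal Z(t)^{1/2}
\Big(\int e^{2tC_0(1+|\theta|)}\md\hp\Big)^{1/2}.
\]
Thus $\int e^{t|s|_N}\md\hp\le e^{C(t+t^2/N)}$, and Chernoff's bound proves the
first part of \eqref{eq:tail}.

Now let $S_0\sim\hp$. By \eqref{eq:stage}, the parameter component of each stage
is $\theta_0+O_*(\sqrt h)$. By induction on $l$, its $i$th particle is within
$Ch|X_0^i|+O_*(\sqrt h)$ of $X_0^i$. Therefore
\[
|X^i_1-X^i_0-hb(\theta_0,X^i_0)-\zeta^i_0|\le Ch^2|X^i_0|+O_*(h).
\]
For small $h$, \eqref{eq:diss} gives
$|x+hb|^2\le(1-\kappa h/2)|x|^2+Ch(1+|\theta|^2)$. The $2$-smoothness of $L^q$
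\cite{Pinelis} gives $\|G+\zeta\|_q^2\le\|G\|_q^2+C_q\|\zeta\|_q^2$ when $\zeta$
is symmetric and independent of $G$. The number
$\mathsf x=\|X^i_0\|_q=\|X^i_1\|_q$ is finite, since $|x^i|\le\sqrt N|z|_N$, and it
satisfies
\[
\mathsf x\le\big((1-\kappa h/2)\mathsf x^2+C_qh\big)^{1/2}+Ch^2\mathsf x+C_qh .
\]
If $\mathsf x\ge1$, this implies $(\kappa/4-Ch)\mathsf x\le C_q$. The second part
of \eqref{eq:tail} follows.
\end{proof}

\begin{proposition}[Finite-time averaging]\label{prop:track}
Let $T,R,K>0$ and $\beta\in(0,1]$. For small $\varepsilon$ and $h$ there is a block
length $\ell$, with $\Delta=\ell\delta\le\beta$, such that for all $N$ and all
$s=(\theta,z)$ with $|s|_N\le R$,
\[
\Prob_s\Big(\max_{k\Delta\le T}|\theta_{k\ell}-\theta^{\av}_{k\Delta}|>\beta\Big)\le e^{-KN},
\qquad\text{where }\theta^{\av}_0=\theta .
\]
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:block} with $\eta$ to be chosen. Put
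$\vartheta_k=\theta_{k\ell}$ and $\mathsf z_k=|Z_{k\ell}|_N$. Then
\begin{align*}
\vartheta_{k+1}&=\vartheta_k+\Delta\big(-\nabla V(\vartheta_k)+\mathsf e_k+\mathfrak m_k\big)
+\sqrt{2/N}\,(W_{(k+1)\Delta}-W_{k\Delta}),\\
\mathsf z_{k+1}&\le\tfrac12\mathsf z_k+C_0(1+|\vartheta_k|)+\mathfrak m'_k,
\qquad|\mathsf e_k|\le\eta(1+|\vartheta_k|+\mathsf z_k).
\end{align*}
Here $\mathfrak m_k$ and $\mathfrak m'_k$ are martingale differences. Their
coordinates are conditionally sub-Gaussian with variance proxy $\Lambda^2/N$.
Consider the three events
\begin{gather*}
\sqrt{2/N}\,\sup_{t\le T}|W_t|\le R_1,\qquad
\max_{k\Delta\le T}\Delta\Big(\Big|\sum_{j<k}\mathfrak m_j\Big|
+\Big|\sum_{j<k}\mathfrak m'_j\Big|\Big)\le\eta,\\
\sqrt{2/N}\int_0^T|W_t-W_{\Delta\lfloor t/\Delta\rfloor}|\,\md t\le\eta .
\end{gather*}
The first fails with probability at most $e^{-KN}/3$ for a suitable
$R_1=R_1(T,K,d)$. By the exponential maximal inequality, the second fails with
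probability at most $C\exp(-cN\eta^2/(\Lambda^2T\Delta))$. By Jensen's inequality
for $x\mapsto e^{cx^2/\Delta}$, applied to the time average, the third fails with
probability at most $C\exp(-cN\eta^2/(T^2\Delta))$. For given $\eta$, the last two
bounds are below $e^{-KN}/3$ for all $N$ once $\varepsilon$ is small.

Suppose that all three events occur. Summing the recursion for $\mathsf z_k$ gives
\[
\Delta\sum_{j\le k}\mathsf z_j\le2\Delta R+2C_0\Delta\sum_{j<k}(1+|\vartheta_j|)+2\eta .
\]
Insert this into the summed recursion for $\vartheta_k$. Gronwall's lemma gives
$|\vartheta_k|\le C'$, and then $\Delta\sum_{j<k}|\mathsf e_j|\le C'\eta$. Here $C'$
depends on $T,R,R_1$ but not on $\eta$. Similarly $|\theta^{\av}_t|\le C'$. It
follows that both $(\vartheta_k)$ and $(\theta^{\av}_{k\Delta})$ satisfy
\[
x_k=\theta-\Delta\sum_{j<k}\nabla V(x_j)+\sqrt{2/N}\,W_{k\Delta}
\]
up to an error $C'(\eta+\Delta)$. By Gronwall's lemma they differ by at most
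$C'(\eta+\Delta)$, with a larger $C'$. Choose $\eta$ small, and then $\varepsilon$
and $h$ small.
\end{proof}

\begin{remark}\label{rem:old}
These two propositions already give a bound of the form \eqref{eq:old} without any
additional smoothness. Fix $N$. As $(\varepsilon,h)\to0$, the $\theta$-marginals of
$\hp$ have bounded moments of all orders. Each limit point is invariant for
\eqref{eq:av} by Proposition~\ref{prop:track}, and so equals $\pi_N^{\av}$. For a
unique minimiser satisfying \eqref{eq:growth}, \cite[Theorem~5.1]{VAD} gives
$W_2(\pi^{\av}_N,\delta_{\theta_\star})\le CN^{-1/m}$ for large $N$. Hence
$(\int|\theta-\theta_\star|^2\md\hp)^{1/2}\le2CN^{-1/m}$ when $\varepsilon+h$ is
below a threshold depending on $N$. Adding a term $C_N(\varepsilon+h)$ covers the
rest of the range of Proposition~\ref{prop:stab}.
\end{remark}

\subsection{Selection of the deepest well}

The next proof adapts the Freidlin--Wentzell analysis of invariant measures
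\cite[Chapter~6]{FW}. Here the parameter process is not Markov, and its
discrepancy from \eqref{eq:av} need not vanish as $N\to\infty$. We therefore count
crossings in the stationary sequence, and use \eqref{eq:rev} as an approximate
form of detailed balance.

\begin{theorem}\label{thm:select}
Suppose that \ref{ass:S} holds, and let $v,\eta>0$. There is $C=C(v,\eta)$ such
that, for small $\varepsilon$ and $h$ (depending on $v$ and $\eta$) and all $N\ge1$,
\[
\hp\big(V(\theta)\ge\min V+v\big)\le Ce^{-N(v-\eta)} .
\]
\end{theorem}

\begin{proof}
Normalise $\min V=0$. It suffices to treat $\eta\le1$ and large $N$, and to prove
the bound with $10\eta$ in place of $\eta$.

\emph{Step 1: choice of constants.} Take the cover $U_1,\dots,U_J$ of
Lemma~\ref{lem:cover}, with $\rho$-diameters $d_i$ and union $U$. We may assume
that each $U_i$ contains a critical point $a_i$, and that $V(a_1)=0$. Set
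\[
\eta'=\eta/J,\qquad Q_{ij}=Q(a_i,a_j),\qquad
K=v+\max_iV(a_i)+\max_{i,j}Q_{ij}+4 .
\]
By \eqref{eq:tail}, there is $R$ with $\hp(|s|_N>R)\le e^{-KN}$ for all $N$. Let
$c_1=\frac12\inf_{U^c}|\nabla V|$, which is positive. Choose $\beta\in(0,1]$ so that:
\begin{itemize}
\item the ball of radius $2\beta$ about $a_i$ lies in $U_i$;
\item points within $2\beta$ of $U_i$ are at $\rho$-distance less than $\eta'$ from $U_i$;
\item $|\nabla V|\ge c_1$ within $2\beta$ of $U^c$, and $V>v-\eta'$ within $2\beta$
of $\{V\ge v\}$.
\end{itemize}
If a path has $|\nabla V(\gamma_t)|\ge c_1$ at a time $t\ge1$, then
$c_1\le\int_{t-1}^t(|\nabla V(\gamma)|+C|\dot\gamma|)$, because $\nabla V$ is
Lipschitz. Hence $\int_{t-1}^t(|\nabla V(\gamma)|^2+|\dot\gamma|^2)\ge c_2$ for a
constant $c_2>0$. Choose an integer $n_0$ with
\begin{equation}\label{eq:n0}
\tfrac14n_0c_2-\tfrac12\max_{|\theta|\le R}V(\theta)>K .
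\end{equation}
Enlarge it so that Lemma~\ref{lem:action}(b) applies to every pair $(U_j,a_i)$ with
tolerance $\eta'$. Let $T=2n_0$, and apply Proposition~\ref{prop:track} with
$T,R,K,\beta$. Let $\Theta_n$ be the parameter after $n\lceil1/\Delta\rceil$ blocks.
This corresponds to time $nt_0$, where $t_0=\Delta\lceil1/\Delta\rceil\in[1,2]$.

\emph{Step 2: transition estimates.} For large $N$, for $s=(\theta,z)$ with
$|s|_N\le R$, and for $0\le n\le n_0$, we claim that
\begin{align}
\Prob_s(\Theta_1,\dots,\Theta_{n_0}\notin U)&\le2e^{-N(K-1)},\label{eq:t1}\\
\Prob_s(\Theta_n\in U_j)&\le2e^{-N(Q_{ij}-d_i-d_j-2\eta')}&&(\theta\in U_i),\label{eq:t2}\\
\Prob_s(V(\Theta_n)\ge v)&\le2e^{-N(v-V(a_i)-d_i-2\eta')}&&(\theta\in U_i),\label{eq:t3}\\
\Prob_s(\Theta_{n_0}\in U_i)&\ge\tfrac12e^{-N(Q_{ji}+d_j+2\eta')}&&(\theta\in U_j).\label{eq:t4}
\end{align}
Outside an event of probability $e^{-KN}$, each $\Theta_n$ is within $\beta$ of
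$\theta^{\av}_{nt_0}$. Consider a path $\gamma$ from $\theta$ with
$|\gamma_{nt_0}-\Theta_n|<2\beta$ for all $n\le n_0$. On the event in
\eqref{eq:t1}, its action exceeds $K$, by \eqref{eq:action} and \eqref{eq:n0}. On
the events in \eqref{eq:t2} and \eqref{eq:t3}, Lemma~\ref{lem:action}(a) shows that
its action exceeds $Q_{ij}-d_i-d_j-\eta'$ and $v-V(a_i)-d_i-\eta'$, respectively.
The three upper bounds now follow from \eqref{eq:LD2} with tolerance $\eta'$; they
are trivial if the level is negative. For \eqref{eq:t4}, apply \eqref{eq:LD1} to
the path of Lemma~\ref{lem:action}(b), whose action is at most $Q_{ji}+d_j+\eta'$.
Then subtract $e^{-KN}$, using $K\ge Q_{ji}+d_j+2\eta'+1$. The required size of $N$
comes only from \eqref{eq:LD1} and \eqref{eq:LD2}, so it is independent of
$\varepsilon$ and $h$.

\emph{Step 3: balance of crossings.} Start the chain from $\hp$, and put
\[
\mu_i=\hp(\theta\in U_i,\ |s|_N\le R),\qquad \mathsf y_i=\mu_ie^{NV(a_i)} .
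\]
Let $\mathcal I$ be a non-empty proper subset of $\{1,\dots,J\}$. Put
$U'=\bigcup_{i\in\mathcal I}U_i$ and $U''=U\setminus U'$. Say that a crossing from
$U'$ to $U''$ starts at time $n$ if $\Theta_n\in U'$ and the next visit to $U$ exists
and lies in $U''$. Crossings in the two directions alternate. In any time window,
their numbers thus differ by at most one. By stationarity, the two kinds of
crossing have the same probability $\mathcal J$ of starting at time $0$.

Let $(i,j)$ maximise $\mu_ie^{-N(Q_{ij}-d_i-d_j)}$ over $i\in\mathcal I$ and
$j\notin\mathcal I$. By \eqref{eq:t1}, \eqref{eq:t2} and the choice of $R$,
\[
\mathcal J\le C\mu_ie^{-N(Q_{ij}-d_i-d_j-2\eta')}+Ce^{-N(K-1)} .
\]
If $\Theta_0\in U_j$ and $\Theta_{n_0}\in U_i$, then a crossing from $U''$ to $U'$
starts before time $n_0$. So \eqref{eq:t4} gives
\[
\tfrac12\mu_je^{-N(Q_{ji}+d_j+2\eta')}\le n_0\mathcal J .
\]
By \eqref{eq:rev}, $V(a_j)+Q_{ji}=V(a_i)+Q_{ij}\le K-1$. Combining these facts,
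\begin{equation}\label{eq:edge}
1+\mathsf y_j\le Ce^{N(d_i+2d_j+4\eta')}(1+\mathsf y_i).
\end{equation}
Start from $\mathcal I=\{1\}$, and repeatedly add the vertex $j$ and the edge
$(i,j)$ just found. This builds a spanning tree rooted at $1$. Multiply
\eqref{eq:edge} along its simple paths. Since $\mathsf y_1\le1$,
$\sum_id_i\le\eta$ and $J\eta'=\eta$, we obtain
$\mathsf y_j\le Ce^{7\eta N}$ for all $j$.

\emph{Step 4: conclusion.} Outside an event of probability $Ce^{-N(K-1)}$, there is
$n\le n_0$ at which $\Theta_n\in U$ and the full state has norm at most $R$. The
Markov property of the full chain and \eqref{eq:t3} give
\[
\Prob(V(\Theta_{n_0})\ge v)
\le Ce^{-N(K-1)}+C\sum_i\mathsf y_ie^{-N(v-d_i-2\eta')}\le Ce^{-N(v-10\eta)}.\qedhere
\]
\end{proof}

\section{Numerical methods}\label{sec:numerical}

In this section $\varepsilon$ and $h$ are small, and $(S_n)_{n\in\mathbb Z}$ is the
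stationary chain. We write
\[
[u]_n=\frac1N\sum_{i=1}^Nu(\theta_n,X^i_n),\qquad F_n=F(S_n),\qquad
\omega=N^{-1/2}+h .
\]
Thus $[\bar\psi]_n=F_n+\nabla V(\theta_n)$. By \eqref{eq:tail}, every polynomially
bounded function of $(\theta_n,X^i_n)$ is $O_*(1)$. We often use
$h^2+h/N\le h\omega$.

\subsection{One-step expansion}

\begin{lemma}\label{lem:step}
(a) Let $u$ be $O(a)$ in $\cD$. Then
\[
[u]_{n+1}-[u]_n=h[\cG u]_n+\delta[\nabla_\theta u]_nF_n+\mathcal M_n
+O_*\big(a(h^2+h/N)\big),
\]
where $\mathcal M_n=O_*(a\sqrt h\,\omega)$ is a function of $(S_n,\zeta_n)$ with
$\E[\mathcal M_n\,|\,S_n]=0$.

(b) If $\chi:\R^d\to\R$ has a Lipschitz gradient, then
\[
|\E\langle F_0,\nabla\chi(\theta_0)\rangle|
\le C_\chi\big(\omega^2+\delta\|F_0\|_2^2+h\|\nabla\chi(\theta_0)\|_2\big).
\]
\end{lemma}

\begin{proof}
Take $n=0$ and $a=1$, and omit the time index $0$. The parameter and $i$th particle
of stage $l$ equal $(\theta,X^i)+\sigma_l(\zeta^0,\zeta^i)+O_*(h)$. Expand $b$ and
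$\psi$ to first order and use $\sum_lw_l=1$. This gives
\begin{equation}\label{eq:incr}
X^i_1-X^i=\zeta^i+hb(\theta,X^i)+hL^i+O_*(h^2),\qquad
\theta_1-\theta=\zeta^0+\delta F+\delta L^0+O_*(\delta h).
\end{equation}
Here $L^0$ and $L^i$ are $O_*(\sqrt h)$, and are linear in $\zeta$ with coefficients
depending on $S_0$.

For (a), first move the particles. Taylor's formula with a fourth-order remainder
gives
\begin{align*}
u(\theta,X^i_1)-u(\theta,X^i)={}&h\cG u
+\Big\{\nabla_xu\,\zeta^i+\tfrac12\nabla^2_xu[\zeta^i,\zeta^i]-h\Delta_xu\Big\}\\
&+\Big\{h\nabla_xu\,L^i+h\nabla_x^2u[\zeta^i,b]
+\tfrac16\nabla_x^3u[\zeta^i,\zeta^i,\zeta^i]\Big\}+O_*(h^2).
\end{align*}
All functions on the right are evaluated at $(\theta,X^i)$. Given $S_0$, the terms
in the first braces are centred and independent over $i$. Their average is
$O_*(\sqrt{h/N})$ by Burkholder's inequality. The terms in the second braces are
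odd in $\zeta$, hence centred, and they are $O_*(h^{3/2})$.

Next move the parameter. We have $\theta_1-\theta=O_*(h+\sqrt{h/N})$. A first-order
expansion and the same independence argument give
\[
\frac1N\sum_i\nabla_\theta u(\theta,X^i_1)=[\nabla_\theta u]_0+O_*(h+\sqrt{h/N}).
\]
Therefore
\[
\frac1N\sum_i\big(u(\theta_1,X^i_1)-u(\theta,X^i_1)\big)
=[\nabla_\theta u]_0\big(\delta F+\zeta^0+\delta L^0\big)+O_*(h^2+h/N).
\]
The contribution of $\zeta^0+\delta L^0$ is centred and is $O_*(\sqrt h\,\omega)$.
This proves (a).

For (b), stationarity gives $\E\chi(\theta_1)=\E\chi(\theta)$. By Taylor's formula
and \eqref{eq:incr},
\[
\delta|\E\langle F,\nabla\chi(\theta)\rangle|
\le C\delta h\|\nabla\chi(\theta)\|_2+C_\chi\E|\theta_1-\theta|^2 .
\]
Also $\E|\theta_1-\theta|^2\le C(\delta/N+\delta^2\|F\|_2^2+\delta^2h)$. Divide by
$\delta$ and use $\delta\le h$.
\end{proof}

\subsection{Stationary fluctuations and the effective drift}

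\begin{proposition}\label{prop:fluct}
For small $\varepsilon$ and $h$, and every $f\in\cD$,
\[
\|F_0\|_2+\|\nabla V(\theta_0)\|_2\le C\omega,\qquad\|[\bar f]_0\|_2\le C_f\,\omega .
\]
\end{proposition}

\begin{proof}
We first control empirical moments. Let $g=(1+|x|^2)^q$ with $q\in\mathbb N$. By
\eqref{eq:diss}, $\cG g\le-cg+C(1+|\theta|^2)^q$ for some $c\in(0,1)$. Iterating
Lemma~\ref{lem:step}(a) backwards in time gives
\[
[g]_0\le\sum_{k\ge0}(1-ch)^k
\Big(Ch(1+|\theta_{-k-1}|^2)^q+\mathcal M_{-k-1}+O_*(h\omega)\Big).
\]
By \eqref{eq:tail}, $(1+|\theta_n|^2)^q\le C+O_*(N^{-1/2})$. The martingale sum is
$O_*(\omega)$ by Burkholder's inequality. Hence $[g]_0\le C+O_*(\omega)$. Since
$F_0=O_*(1)$, we obtain, for every $q$,
\begin{equation}\label{eq:weight}
\big\|[(1+|\theta|+|x|)^q]_0\,F_0\big\|_2\le C_q(\|F_0\|_2+\omega).
\end{equation}

Now put $u_t=\cP_t\bar f$. It is $O(e^{-\lambda t})$ in $\cD$ by
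Lemma~\ref{lem:decay}. It\^o's formula gives
\[
u_{t+h}-u_t-h\cG u_t=\int_0^h(h-t')\cP_{t'}\cG^2u_t\,\md t'
=O(h^2e^{-\lambda t})\quad\text{in }\cC^0 .
\]
Combining this with Lemma~\ref{lem:step}(a) cancels the generator term:
\[
[u_{kh}]_{-k}-[u_{(k+1)h}]_{-k-1}
=\delta[\nabla_\theta u_{kh}]_{-k-1}F_{-k-1}+\mathcal M_{-k-1}
+O_*(e^{-\lambda kh}h\omega).
\]
The martingale differences here are orthogonal and are
$O_*(e^{-\lambda kh}\sqrt h\,\omega)$. Sum over $k\ge0$. Using \eqref{eq:weight},
$\sum_ke^{-\lambda kh}\le C/h$ and $\delta=\varepsilon h$, we find
\begin{equation}\label{eq:fl}
\|[\bar f]_0\|_2\le C_f(\omega+\varepsilon\|F_0\|_2).
\end{equation}
Taking $f=\psi$ gives $\|\nabla V(\theta_0)\|_2\le C(\|F_0\|_2+\omega)$. Together
with Lemma~\ref{lem:step}(b) for $\chi=V$, it also gives
\[
\|F_0\|_2^2=\E\langle F_0,[\bar\psi]_0\rangle-\E\langle F_0,\nabla V(\theta_0)\rangle
\le C\big(\omega\|F_0\|_2+\varepsilon\|F_0\|_2^2+\omega^2\big).
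\]
For small $\varepsilon$ this implies $\|F_0\|_2\le C\omega$. The remaining claims
follow from \eqref{eq:fl}.
\end{proof}

Testing a numerical invariant measure against the solution of a Poisson equation
is a standard device \cite{MST,AG}. In our setting, Proposition~\ref{prop:fluct}
shows that all but one of the resulting averaging errors are quadratically small.
The remaining one is proportional to $F$, and a change of test function removes it.

\begin{proposition}[Effective drift]\label{prop:drift}
Let $\chi\in C_c^\infty(\R^d)$. For small $\varepsilon$ and $h$, the matrix
$I+\varepsilon A$ is invertible on the support of $\chi$, and
\[
\Big|\int\big\langle(I+\varepsilon A)^{-1}\nabla V,\nabla\chi\big\rangle\,\md\hp\Big|
\le C_\chi\big(\omega^2+h\|\nabla\chi(\theta_0)\|_2\big).
\]
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:Phi}, the vector field
$v=(I+\varepsilon A^\top)^{-1}\nabla\chi$, extended by zero, is well defined and
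bounded in $C^3$, uniformly for small $\varepsilon$. Put $v_n=v(\theta_n)$ and
$\Psi_n=[\Phi]_n$. Stationarity of $\langle\Psi_n,v_n\rangle$ gives
\begin{equation}\label{eq:product}
\E\langle\Psi_1-\Psi_0,v_0\rangle
=-\E\langle\Psi_0,v_1-v_0\rangle-\E\langle\Psi_1-\Psi_0,v_1-v_0\rangle .
\end{equation}
Apply Lemma~\ref{lem:step}(a) to $\Phi$ and to $v$, noting that $\cG\Phi=\bar\psi$
and $\cG v=0$. With Proposition~\ref{prop:fluct} and $\bar\Phi=\Phi$, this yields
\[
\|\Psi_0\|_2\le C\omega,\qquad
\big\|\E[v_1-v_0\,|\,S_0]\big\|_2\le Ch\omega,\qquad
\|\Psi_1-\Psi_0\|_2+\|v_1-v_0\|_2\le C\sqrt h\,\omega .
\]
The right-hand side of \eqref{eq:product} is therefore $O(h\omega^2)$. Its
left-hand side equals
\[
h\,\E\big\langle F_0+\nabla V(\theta_0)+\varepsilon[\nabla_\theta\Phi]_0F_0,\,v_0\big\rangle
+O\big((h^2+h/N)\|v_0\|_2\big).
\]
Proposition~\ref{prop:fluct} with $f=\nabla_\theta\Phi$ gives
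$\E|([\nabla_\theta\Phi]_0-A(\theta_0))F_0|\le C\omega^2$. Dividing by $h$, we obtain
\[
\big|\E\big\langle(I+\varepsilon A(\theta_0))F_0+\nabla V(\theta_0),\,v_0\big\rangle\big|
\le C(\omega^2+h\|v_0\|_2).
\]
By the choice of $v$, the term containing $F_0$ is
$\E\langle F_0,\nabla\chi(\theta_0)\rangle$, which Lemma~\ref{lem:step}(b) bounds as
required. The other term is the integral in the statement.
\end{proof}

\subsection{Combined invariant-measure error}

\begin{theorem}[Approximation of the MLE, uniformly in $N$]\label{thm:main}
Suppose that Assumptions \ref{ass:p}, \ref{ass:z}, \ref{ass:av}, \ref{ass:S} and
\ref{ass:star} hold, and fix a scheme \eqref{eq:scheme}. There are constants
$\varepsilon_\star>0$, $C$ and $C_q$, independent of $N$, $\varepsilon$ and
$\delta$, such that the following statements hold whenever
\[
N\ge1,\qquad0<\varepsilon\le\varepsilon_\star,\qquad
0<\delta/\varepsilon\le\varepsilon_\star .
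\]
\begin{enumerate}
\item[(i)] The scheme has a unique invariant probability measure $\hp$, and
converges to it in total variation from every initial state.
\item[(ii)] We have
\[
\Big(\int|\theta-\theta_\star|^m\,\md\hp\Big)^{1/m}
\le C\Big(N^{-1/m}+(\delta/\varepsilon)^{1/(m-1)}\Big).
\]
For $\phi\in C^1(\R^d)$ and $q\ge0$, the same bound holds for
$|\int\phi\,\md\hp-\phi(\theta_\star)|$, with $C_q\|\phi\|_{1;q}$ in place of $C$.
\item[(iii)] If $m=2$, then for $\phi\in C^2(\R^d)$ and $q\ge0$,
\[
\Big|\int\phi(\theta)\,\hp(\md\theta,\md z)-\phi(\theta_\star)\Big|
\le C_q\|\phi\|_{2;q}\Big(\frac1N+\frac\delta\varepsilon\Big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is contained in Proposition~\ref{prop:stab}. Translate so that
$\theta_\star=0$. By \eqref{eq:growth}, the Taylor polynomial of order $m$ of
$V-V(0)$ is a positive definite homogeneous polynomial $P$ of degree $m$. We have
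$\nabla V=\nabla P+o(|\theta|^{m-1})$ and $\langle\nabla P,\theta\rangle=mP$. So
there is a ball $B$ centred at $0$ on which
\[
\langle\nabla V(\theta),\theta\rangle\ge c|\theta|^m,\qquad
|\nabla V(\theta)|\le C|\theta|^{m-1}.
\]
For small $\varepsilon$, it follows that
\begin{equation}\label{eq:coercive}
\big\langle(I+\varepsilon A(\theta))^{-1}\nabla V(\theta),\theta\big\rangle
\ge\tfrac c2|\theta|^m\qquad(\theta\in B).
\end{equation}
Since $V$ is coercive and has a unique minimiser, $v=\inf_{B^c}V-V(0)$ is positive.
Apply Theorem~\ref{thm:select} with $\eta=v/2$. Together with \eqref{eq:tail} and the
Cauchy--Schwarz inequality, it gives
\begin{equation}\label{eq:outside}
\int_{\{\theta\notin B\}}(1+|\theta|^q)\,\md\hp\le C_qe^{-vN/4}\le C_q/N .
\end{equation}

Fix $\chi_0\in C_c^\infty(\R^d)$ equal to one on $B$. Apply
Proposition~\ref{prop:drift} to $\chi=\chi_0|\theta|^2/2$, for which
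$|\nabla\chi|\le C|\theta|$. By \eqref{eq:coercive} and \eqref{eq:outside},
\[
\|\theta_0\|_m^m\le C\big(N^{-1}+h^2+h\|\theta_0\|_m\big).
\]
Young's inequality gives $\|\theta_0\|_m^m\le C(N^{-1}+h^{m/(m-1)})$. This is the
first claim in (ii). The second follows from the mean value theorem on $B$ and from
\eqref{eq:outside}.

Let $m=2$. Then $\nabla^2V(0)$ is invertible, and $\E|\theta_0|^2\le C\omega^2$ by
(ii). On $B$, uniformly for small $\varepsilon$,
\[
(I+\varepsilon A(\theta))^{-1}\nabla V(\theta)
=(I+\varepsilon A(0))^{-1}\nabla^2V(0)\,\theta+O(|\theta|^2).
\]
Apply Proposition~\ref{prop:drift} to $\chi_0$ times each coordinate function, and use
\eqref{eq:outside}. This yields
\[
\big|(I+\varepsilon A(0))^{-1}\nabla^2V(0)\,\E\theta_0\big|\le C(\omega^2+h).
\]
Hence $|\E\theta_0|\le C(1/N+h)$. Finally, Taylor's formula on $B$ and
\eqref{eq:outside} give
\[
|\E\phi(\theta_0)-\phi(0)|
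\le C_q\|\phi\|_{2;q}\big(|\E\theta_0|+\E|\theta_0|^2+1/N\big),
\]
which proves (iii).
\end{proof}

\subsection{Sharpness}

\begin{proposition}\label{prop:sharp}
For the Euler--Maruyama scheme in Example~\ref{ex:cos}, for small $\varepsilon$ and
$h$ and all $N\ge1$,
\[
\Big|\int\theta\,\md\hp\Big|+\int\theta^2\,\md\hp
\ge c\Big(\frac1N+\frac\delta\varepsilon\Big),\qquad
\Big(\int\theta^2\,\md\hp\Big)^{1/2}\ge c\Big(\frac1{\sqrt N}+\frac\delta\varepsilon\Big).
\]
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}, $\|\theta_0\|_2\le C\omega$. Put
$Y^i_n=\sqrt{2h}\sum_{k\ge1}(1-h)^{k-1}\xi^i_{n-k}$. These stationary sequences are
independent over $i$, with marginal law $\mathcal N(0,(1-h/2)^{-1})$. We have
\[
X^i_0-Y^i_0=\sum_{k\ge1}h(1-h)^{k-1}\big(\theta_{-k}+a\sin\theta_{-k}\sin X^i_{-k}\big),
\]
so $\|X^i_0-Y^i_0\|_2\le C\omega$. Replacing the last bracket by
$\theta_{-k}(1+a\sin Y^i_{-k})$ changes the sum by $O(\omega^2)$ in $L^1$. For
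$g(x)=x$ and for $g(x)=\cos x$, Taylor's formula thus gives
\[
\E[g]_0=\E g(Y^1_0)+\sum_{k\ge1}h(1-h)^{k-1}
\E\Big(\theta_{-k}\,\frac1N\sum_ig'(Y^i_0)(1+a\sin Y^i_{-k})\Big)+O(\omega^2).
\]
Each average over $i$ is within $CN^{-1/2}$ in $L^2$ of its mean, and that mean is
bounded by $1+a$. Hence $\E[g]_0=\E g(Y^1_0)+O(|\E\theta_0|+\omega^2)$.

Stationarity gives $\E F_0=0$. Using the formula for $\psi$ and
$\E|1-\cos\theta_0|\le C\omega^2$, we obtain
\[
a\big(e^{-1/2}-e^{-1/(2-h)}\big)\le C(|\E\theta_0|+\omega^2).
\]
The left-hand side is at least $ch$. So, for small $h$,
\begin{equation}\label{eq:lower}
h\le C(|\E\theta_0|+1/N).
\end{equation}
Next, $0=\E(\theta_1^2-\theta_0^2)=2\delta\E(\theta_0F_0)+\delta^2\E F_0^2+2\delta/N$.
By Proposition~\ref{prop:fluct} and \eqref{eq:lower},
\[
1/N\le\|\theta_0\|_2\|F_0\|_2\le C\|\theta_0\|_2\big(N^{-1/2}+\|\theta_0\|_2\big).
\]
Thus $\E\theta_0^2\ge c/N$. Both claims follow from this and \eqref{eq:lower}.
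\end{proof}

\section{Discussion}

Theorem~\ref{thm:main} separates the roles of the three parameters of noisy PCD.
The ratio $\varepsilon$ needs only to lie below a threshold set by the model and
the integrator. The stationary error is then controlled by the number of particles
and their step size $\delta/\varepsilon$. At a non-degenerate MLE, for instance, a
fixed $\varepsilon$ and $\delta$ of order $1/N$ give a weak error of order $1/N$,
however many wells the likelihood has.

Like \cite[Theorem~7.7]{VAD}, the theorem concerns the invariant measure. It does
not bound the time needed to reach it, which is exponential in $N$ even for
\eqref{eq:av} when $V$ has several wells. The threshold $\varepsilon_\star$ comes in
part from a compactness argument and is not explicit. We have proved optimality of
the rates only for the Euler--Maruyama scheme with $m=2$. Finally, we have kept the
global Lipschitz condition of \cite{VAD}, which excludes most neural-network
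energies.

\end{document}
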